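\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Time}{\mathrm{Time}}
\newcommand{\Size}{\mathrm{Size}}

\title{A Short Hardness Proof for Optimal, Non-Ordered\\
Gather and Scatter Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Tr\"aff's theorem that it is NP-hard to find a
fastest non-ordered tree for an irregular gather or scatter operation in a
fully connected, one-ported network with homogeneous, linear transmission
costs. Like the original, the proof is a reduction from PARTITION. Different
block sizes allow us to replace binomial trees by stars, and the case analysis
of tree shapes by two inequalities and a parity argument. The proof works for
every fixed positive latency, when copying and transmitting have the same
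positive cost per unit. It covers both a given and a freely chosen root.
\end{abstract}

\paragraph{Keywords:}
Irregular gather and scatter, Communication trees, One-ported networks,
PARTITION, NP-completeness.

\section{Introduction}

In a gather operation, every processor holds a data block, and all blocks have
to reach one root processor. A scatter operation moves the blocks the opposite
way. The operations are \emph{irregular} when the blocks may differ in size.
Since every message incurs a start-up latency, it can pay to combine blocks
along a tree, and one would like to find the tree that finishes first.

Tr\"aff~\cite{Traff19} showed that the difficulty of this task depends on which
trees are admitted. For \emph{ordered} trees, which keep the blocks in
processor order, he gave polynomial time algorithms in the one-ported model.
Without the ordering constraint, he showed the problem to be NP-hard even in
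homogeneous, one-ported networks~\cite[Theorem~7]{Traff19}. This hardness
theorem is our subject. The contributions are as follows:
\begin{itemize}
\item We prove the theorem directly from the definition of completion time.
  The only outside result used is the NP-completeness of PARTITION.
\item The same argument covers a given and a freely chosen root, and any fixed
  latency $\alpha>0$. As in the original proof, the per-unit costs $\beta$ of
  transmission and $\gamma$ of local copying are taken to be equal.
\end{itemize}

\subsection{Related work}

Algorithms for blocks of equal size are surveyed in~\cite{Chan07}, and binomial
trees that adapt to unequal sizes were constructed in~\cite{Traff17}. Recent
work on bandwidth-optimal collectives~\cite{Yang27} allows data to be split,
and so addresses a different problem.

The only earlier proof of the hardness theorem known to us is that
of~\cite{Traff19}. (We consulted the arXiv version and use its numbering.) The
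plan of our reduction is taken from there: start from PARTITION, set
$\gamma=\beta$, add two blocks of about half the total, hide one subtree behind
the local copy at the root, and allow the root two latencies. For a solvable
instance, that proof builds a tree from three adaptive binomial trees
(its Proposition~1). For the converse, it uses a characterization of optimal
trees (Proposition~2), determines where the two added blocks must be, and
examines the remaining shapes in turn, one of them by a separate structural
result (Lemma~1). Our choice of block sizes and our proof of the converse make
all of these steps unnecessary.

\section{The Model and the Problems}

We use the homogeneous, one-ported model of~\cite[Section~2]{Traff19}.

\subsection{Communication network model}

There are $p$ processors $0,\ldots,p-1$, and processor $i$ has a block of
integer size $m_i\geq 0$, given in binary. The total size is $m=\sum_i m_i$.
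Any two processors can communicate. A message of $s$ units occupies both for
time $\alpha+\beta s$, and a local copy of $s$ units takes time $\gamma s$.
A processor performs one such action at a time.

\subsection{Gather and scatter tree completion times}

A \emph{gather tree} is a rooted tree on the processors. Every non-leaf
processor has a sequence of steps, in an order specified as part of the tree:
it receives one message from each child, containing all blocks of that child's
subtree, and at some point it copies its own block. For a tree or a set of
processors $T$, we write $\Size(T)$ for the sum of its block sizes.

\begin{definition}[{\cite[Definition~2]{Traff19}}]
\label{def:time}
A tree $T$ with a single processor has \emph{completion time} $\Time(T)=0$.
Otherwise, its root $r$ starts at time $\tau=0$ and performs its steps in
order. The local copy advances $\tau$ to $\tau+\gamma m_r$. Receiving a child
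subtree $C$ advances $\tau$ to
\[
  \max(\tau,\Time(C))+\alpha+\beta\,\Size(C),
\]
and the root is said to \emph{wait} if $\Time(C)>\tau$. The final value of
$\tau$ is $\Time(T)$.
\end{definition}

A \emph{scatter tree} performs the same steps in reverse and has the same
completion time, so it suffices to treat gathering. The \emph{non-ordered}
problem asks for a tree of least completion time, with no constraint on the
processor numbers within a subtree or on the order of the steps. The root is
either given or free to be chosen.

\subsubsection*{Discussion}

Let $\beta=\gamma=1$, and let the root of $T$ receive $d\geq 1$ subtrees
$C_1,\ldots,C_d$ in this order. Adding up the durations of its steps gives
\begin{equation}
\label{eq:busy}
  \Time(T)\geq \Size(T)+d\alpha,
  \qquad\text{with equality if the root never waits.}
\end{equation}
When $C_j$ has finished, the root still has to receive $C_j,\ldots,C_d$, so
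\begin{equation}
\label{eq:rest}
  \Time(T)\geq \Time(C_j)+\sum_{i=j}^{d}\bigl(\alpha+\Size(C_i)\bigr).
\end{equation}
Both bounds hold wherever the local copy is placed. A \emph{star} is a tree in
which all children of the root are leaves. Its root never waits, so a star $S$
on at most $n$ processors has $\Time(S)\leq\Size(S)+n\alpha$.

\section{Hardness of the Non-Ordered Problem}

\begin{theorem}
\label{thm:hardness}
Fix rational parameters $\alpha>0$ and $\beta=\gamma>0$ for the homogeneous,
fully connected, one-ported network. Given block sizes and a deadline, it is
NP-complete to decide whether some gather (or scatter) tree meets the deadline,
both for a given and for a freely chosen root. In particular, finding an
optimal, non-ordered tree is NP-hard.
\end{theorem}

\begin{proof}
Definition~\ref{def:time} evaluates a tree in polynomial time, so the decision
problem is in NP, and can be answered from an optimal tree. By changing the
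unit of time, we may take $\beta=\gamma=1$.

The NP-complete PARTITION problem~\cite{Karp72}, \cite[SP12]{GareyJohnson79}
asks, for positive integers $m_1,\ldots,m_n$ with sum $2t$, whether some of
them sum to $t$. We may assume that all $m_i\leq t$, since otherwise the answer
is no. Let $q=\lceil n\alpha\rceil$. After multiplying the instance by $8q$, we
may also assume that $t$ and $m_1,\ldots,m_n$ are multiples of $4q$.

Give these blocks to processors $1,\ldots,n$, and add two processors $u=n+1$
and $v=0$ with
\[
  m_u=t+q,\qquad m_v=t-2q.
\]
The total size is $m=4t-q$. As $t\geq 4q$, all block sizes are positive and at
most $t+q\leq m/2$. The deadline is $m+2\alpha$, and the given root, if one is
required, is $u$. This construction takes polynomial time.

\medskip\noindent
\emph{A solution gives a tree with root $u$.}
Let $I\subset\{1,\ldots,n\}$ have $\Size(I)=t$. Take a star $A$ on $I$, and a
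star $B$ on $v$ and the rest of $\{1,\ldots,n\}$. Each has at most $n$
processors, so
\[
  \Time(A)\leq t+q,\qquad \Time(B)\leq (2t-2q)+q.
\]
Let $u$ copy its block, then receive $A$, then receive $B$. It is ready for $A$
at time $t+q$ and for $B$ at time $2t+q+\alpha$. Thus it never waits, and
by~\eqref{eq:busy} it finishes at time $m+2\alpha$.

\medskip\noindent
\emph{A tree with any root gives a solution.}
Suppose that a tree with root $r$ meets the deadline. By~\eqref{eq:busy}, $r$
has at most two children. Let $B$ be the subtree it receives last, and $A$ the
other one (empty if there is none), so that $m=m_r+\Size(A)+\Size(B)$. We claim
that
\begin{equation}
\label{eq:sizes}
  \Size(A)\leq t+q,\qquad \Size(B)\leq m/2.
\end{equation}
Each bound is clear if the subtree in question has at most one processor.
Otherwise, that subtree takes at least its size plus $\alpha$
by~\eqref{eq:busy}, and~\eqref{eq:rest} gives, respectively,
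\begin{align*}
  m+2\alpha &\geq 2\,\Size(A)+\Size(B)+3\alpha,
    &&\text{so that } \Size(A)\leq m_r\leq t+q,\\
  m+2\alpha &\geq 2\,\Size(B)+2\alpha,
    &&\text{so that } \Size(B)\leq m/2.
\end{align*}
This proves~\eqref{eq:sizes}.

It follows that $m_r+\Size(A)\geq m/2>2t-q$. Both summands are at most $t+q$,
so both lie strictly between $t-2q$ and $t+2q$. Let $I$ be one of the two
disjoint sets $\{r\}$ and $A$ that does not contain $u$. Then $\Size(I)$ is a
multiple of $2q$, and therefore equals $t$. Finally, $m_v$ is an odd multiple
of $2q$, whereas $t,m_1,\ldots,m_n$ are even multiples, so $v\notin I$. Hence
$I\subseteq\{1,\ldots,n\}$ solves the PARTITION instance.
\end{proof}

For an example, take $\alpha=\beta=\gamma=1$ and the instance $1,2,2,3$. Here
$q=4$, the scaled numbers are $32,64,64,96$, and $m_u=132$, $m_v=120$, $m=508$.
The star on the blocks $32,96$ finishes at time $129$, and the star on
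$64,64,120$ at time $250$. The root is ready for them at times $132$ and $261$,
and finishes at time $510=m+2$.

\subsubsection*{Discussion}

The reduction has to exclude the tree in which $u$ first receives the block of
$v$ alone, and then all of $1,\ldots,n$ together, because this tree exists
whether or not the instance is solvable. In~\cite{Traff19}, its second subtree
holds exactly half of the data, and a lemma is needed to show that it misses
the deadline by at least one latency. Lowering $m_v$ to $t-2q$ makes this
subtree larger than $m/2$, so that~\eqref{eq:sizes} already excludes it. The
same offset supplies the parity argument.

The tree built from a solution receives the block of processor $0$ last, and so
is not ordered in the sense of~\cite[Definition~3]{Traff19}. The converse holds
for all trees. The theorem is therefore also valid if ``non-ordered'' is read as
forbidding ordered trees.

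\section{Concluding remarks}

With $\beta=\gamma=1$ and any fixed rational $\alpha>0$, it is already
NP-complete to decide whether gathering can be finished in time $m+2\alpha$.
Positive latency is necessary: for $\alpha=0$, every star is optimal
by~\eqref{eq:busy}. Two questions are left open by both this proof and the
original one.
\begin{itemize}
\item Is the problem NP-hard when the block sizes are given in unary?
\item Is it NP-hard for every fixed choice of $\alpha>0$ and
  $0\leq\gamma<\beta$?
\end{itemize}

\end{document}
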